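\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1 \rangle}

\begin{document}

\title{Short Proofs for Bad Science Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an $n \times n$ matrix $A$ whose rows are unit vectors, let $\beta(A)$ be
the average of $\|Ax\|_\infty$ over $x \in \{-1,1\}^n$. Albors et al.\ showed
that each row of a maximizer of $\beta$ is a normalized sum of vertices of the
cube, evaluated $\beta$ on an explicit matrix to obtain
$\beta(A) \geq \sqrt{\log_2(n+1)}$, and found the maximum for $n \leq 4$ by
computer. We give short, self-contained proofs of all three results. The first
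comes from changing a single row, the second from reading off one prefix, and
the computer search is replaced by the concavity of one function. The last
argument also shows that the maximum for $n=5$ is $(2+3\sqrt{3})/4$.
\end{abstract}

\maketitle

\section{Introduction}

Call a matrix $A \in \R^{m \times n}$ \emph{normalized} if its rows
$a_1, \dots, a_m$ are unit vectors in $\ell^2$. Steinerberger's bad science
matrix problem \cite{steinerberger}, first posed for $m=n$, asks how large
$$ \beta(A) = \frac{1}{2^n} \sum_{x \in \{-1,1\}^n} \|Ax\|_\infty $$
can be for such a matrix. Equivalently, $\beta(A) = \E\|AX\|_\infty$ for a
vector $X$ of $n$ fair coin tosses: each row is a test of the coin, and only the
most extreme outcome is reported. A normalized matrix is \emph{optimal} if it
maximizes $\beta$ among normalized matrices of the same size. We refer to the
elements of $\{-1,1\}^n$ as \emph{vertices}.

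\subsection{Known Results.}
Steinerberger \cite{steinerberger} proved that the maximum over square matrices
is $(1+o(1))\sqrt{2\log n}$ and listed candidate maximizers for $n \leq 8$.
When $n$ is a power of $2$, he also adapted a matrix of Kunisky \cite{kunisky}
to get an explicit example with $\beta(A) = \sqrt{\log_2 n + 1}$.

Albors, Bhatti, Ganjoo, Guo, Kunisky, Mukherjee, Stepin and Zeng \cite{albors}
then obtained the three results that we reprove. Their Structure Theorem
describes the rows of an optimal matrix. Their Unsatisfiability Theorem computes
$\beta$ for a matrix built from a binary tree, in every dimension. Finally, they
used the Structure Theorem to reduce the cases $n \leq 4$ to a finite search,
which for $n=4$ covered about $8.8 \times 10^9$ matrices and ran for 72 hours.

More recently, Sinha \cite{sinha} bounded $\beta$ by the level-one Fourier
weights of the cells into which the rows divide the cube, and studied these
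cells and Hadamard-type constructions as $n \to \infty$. We know of no earlier
proof by hand for $n=3,4$, and of no earlier determination of the maximum for
$n=5$.

\section{Main Results}

\subsection{Structure Theorem.}
We begin with \cite[Theorem 1]{albors}, which recovers each row of an optimal
matrix from the vertices at which that row attains the maximum.

\begin{theorem}[Structure Theorem]\label{thm:structure}
Let $A$ be an optimal $m \times n$ matrix, and put
$$ W_i = \big\{ x \in \{-1,1\}^n : \ip{a_i,x} = \|Ax\|_\infty \big\},
   \qquad s_i = \sum_{x \in W_i} x. $$
Whenever $W_i$ is nonempty, we have $s_i \neq 0$ and
$$ a_i = \frac{s_i}{\|s_i\|_2}. $$
If $m \leq 2^{n-1}$, and in particular if $m=n$, then every $W_i$ is nonempty.
\end{theorem}

Nonemptiness is not mentioned in \cite{albors}, but without it the formula reads
$0/0$. This can happen: the $3 \times 2$ matrix with rows $(1,1)/\sqrt2$,
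$(1,-1)/\sqrt2$ and $(1,0)$ is optimal and has $W_3 = \emptyset$. Thus
Theorem~\ref{thm:structure} covers every case in which the formula has a
meaning. Since $s_i$ has integer coordinates, we also recover
\cite[Corollary 1]{albors}.

\begin{corollary}
If $m \leq 2^{n-1}$, then the square of every entry of an optimal $m \times n$
matrix is rational.
\end{corollary}

The principle behind the theorem is the centroid condition for optimal
quantizers, due to Lloyd \cite{lloyd}. The proof in \cite{albors} breaks ties in
order to partition the cube, halves each part, and optimizes all rows at once.
It arrives at the formula for the tie-broken sets rather than for $W_i$, and it
does not check that the denominator is nonzero. The related estimate in
\cite[Lemma 2.1]{sinha} uses the same partition, after a perturbation that
removes ties. We change only one row. No partition is then needed, ties play no
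role, and the formula follows from summing one inequality.

\subsection{Tree Matrices.}
The matrices of \cite[Section 2.3]{albors} can be described by listing the paths
from the root to the leaves. We allow any number of rows.

\begin{definition}[Tree matrices]\label{def:tree}
Let $k \geq 0$ and $2^k \leq m \leq 2^{k+1}$ be integers. List in lexicographic
order the $2^k$ words of length $k+1$ in the letters $\pm1$ that begin with
$+1$. \emph{Split} the first $m-2^k$ of them, replacing the word $w$ by the two
words $(w,-1)$ and $(w,+1)$. Pad the resulting $m$ words with zeros to a common
length $n$ and scale them to be unit vectors. These are the rows of $T_m$.
\end{definition}

For instance, $T_5$ comes from the words
$$ ({+}{-}{-}{-}), \quad ({+}{-}{-}{+}), \quad ({+}{-}{+}), \quad
   ({+}{+}{-}), \quad ({+}{+}{+}). $$
No word is longer than $m$, so we may take $n=m$, which gives the square matrix
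of \cite{albors}. Throughout, we abbreviate
$$ F_k(m) = \big(2\sqrt{k+1}-\sqrt{k+2}\,\big)
   + \frac{m}{2^k}\big(\sqrt{k+2}-\sqrt{k+1}\,\big). $$
This is the affine function of $m$ that equals $\sqrt{k+1}$ at $m=2^k$ and
$\sqrt{k+2}$ at $m=2^{k+1}$.

\begin{theorem}[Unsatisfiability Theorem]\label{thm:tree}
If $2^k \leq m \leq 2^{k+1}$, then $\beta(T_m) = F_k(m)$. In particular, for
every $n \geq 1$ the $n \times n$ tree matrix satisfies
$$ \beta(T_n) = F_{\lfloor \log_2 n \rfloor}(n) \geq \sqrt{\log_2(n+1)}. $$
\end{theorem}

This is \cite[Theorem 3]{albors}. The idea of matching a vertex to a path in the
tree comes from \cite{albors, kunisky}, and the original proof is already short,
so the saving here is modest. We do not treat powers of $2$ separately, which
removes the appeal to the Lifting Theorem of \cite{albors}, and one probability
replaces the count of vertices belonging to each row. We also compare rows of
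different lengths explicitly, a step that the original leaves out.

\subsection{Small Dimensions.}
The same expression $F_k(m)$ is an upper bound for all matrices with few
columns.

\begin{theorem}[Optimality Theorem]\label{thm:optimal}
Let $k \geq 0$ be an integer and let $n = k+2$ or $n = k+3$. Every normalized
$m \times n$ matrix $A$ satisfies
$$ \beta(A) \leq F_k(m). $$
If moreover $2^k \leq m \leq 2^{k+1}$, then the $m \times n$ tree matrix is
optimal.
\end{theorem}

Taking $m=n=k+2$ with $k=0,1,2$, and then $m=n=k+3$ with $k=2$, gives the
following.

\begin{corollary}[Cases $n \leq 5$]\label{cor:small}
The maximum of $\beta$ over normalized $n \times n$ matrices is
$$ \begin{cases}
\sqrt2 & \text{for } n=2,\\
(\sqrt2+\sqrt3)/2 & \text{for } n=3,\\
\sqrt3 & \text{for } n=4,\\
(2+3\sqrt3)/4 & \text{for } n=5,
\end{cases} $$
and in each of these cases it is attained by $T_n$.
\end{corollary}

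The first three values form \cite[Corollary 2]{albors}. The matrices displayed
there are $T_2$, $T_3$ and $T_4$, up to permutations and sign changes of rows
and columns. The fourth value shows that Steinerberger's $5 \times 5$ candidate
\cite[Section 2.5]{steinerberger} is optimal. Our argument does not determine
the maximum over square matrices with $n \geq 6$.

The proof of Theorem~\ref{thm:optimal} uses neither a computer nor the Structure
Theorem. Its first step, inequality \eqref{eq:cells} below, appears in both
\cite{albors} and \cite{sinha}. Sinha continues with the level-one inequality
and Jensen's inequality, which are suited to large $n$. We use instead the fact
that distinct vertices differ in some coordinate, together with the fact that
the size of a set is an integer. The estimates \eqref{eq:pairs} and
\eqref{eq:parity} are elementary bounds for the average distance problem of
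Ahlswede and Katona \cite{ahlswede}, and we claim no novelty for them. See
\cite{mounits} for bounds of this kind for small sets, and \cite{fang} for
recent work on that problem.

\section{Proofs}

\subsection{Proof of the Structure Theorem}
\begin{proof}[Proof of Theorem \ref{thm:structure}]
Fix $i$ and let $W = \{x \in W_i : Ax \neq 0\}$. Then $W$ and $-W$ are disjoint,
and $s_i = \sum_{x \in W} x$ because the vertices with $Ax=0$ cancel in pairs.
Let $B$ be obtained from $A$ by replacing $a_i$ with any unit vector $b$. Then
\begin{equation}\label{eq:swap}
\|Bx\|_\infty - \|Ax\|_\infty \geq
\begin{cases}
\ip{b-a_i,x} & \text{if } x \in W,\\
0 & \text{if } x \notin W \cup -W.
\end{cases}
\end{equation}
Indeed, in the first case $\|Ax\|_\infty = \ip{a_i,x}$, and in the second
$\|Ax\|_\infty$ is zero or is attained by an unchanged row. The left side is
even in $x$, so summing over the cube gives
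$$ 0 \geq 2^n\big(\beta(B)-\beta(A)\big) \geq 2\ip{b-a_i,s_i}. $$
Thus $a_i$ maximizes $\ip{\,\cdot\,,s_i}$ on the unit sphere. If
$W \neq \emptyset$, then $\ip{a_i,s_i} = \sum_{x \in W}\|Ax\|_\infty > 0$, so
$s_i \neq 0$ and $a_i = s_i/\|s_i\|_2$.

It remains to see that $W=\emptyset$ forces $W_i = \emptyset$ and $m > 2^{n-1}$.
If $W=\emptyset$, the differences in \eqref{eq:swap} are nonnegative, so by
optimality they all vanish, for every $b$. The choice $b = x/\sqrt n$ shows that
$\|Ax\|_\infty = \sqrt n$ at each vertex $x$. Hence $W_i = W = \emptyset$, and
each of the $2^{n-1}$ pairs $\pm x$ is parallel to a row $a_j$ with $j \neq i$.
Therefore $m > 2^{n-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}}
\begin{proof}
As $\|T_m x\|_\infty$ is even in $x$, we may average over vertices with $x_1=1$.
Such an $x$ begins with exactly one of the $m$ words. If that word has length
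$\ell$, its row has inner product $\sqrt{\ell} \geq \sqrt{k+1}$ with $x$. Any
other word, say of length $j \leq k+2$, agrees with $x$ in the first place and
disagrees in another, so its row gives at most $(j-2)/\sqrt{j} \leq \sqrt{k}$ in
absolute value. Hence $\|T_m x\|_\infty = \sqrt{\ell}$.

Now $\ell = k+2$ if $(x_1,\dots,x_{k+1})$ was split, which has probability
$m/2^k-1$, and $\ell=k+1$ otherwise. Therefore
$$ \beta(T_m) = \sqrt{k+1}
   + \Big(\frac{m}{2^k}-1\Big)\big(\sqrt{k+2}-\sqrt{k+1}\,\big) = F_k(m). $$
For $m=n$ and $k = \lfloor \log_2 n \rfloor$, this is at least
$\sqrt{k+1} \geq \sqrt{\log_2(n+1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:optimal}}
By Theorem~\ref{thm:tree}, only the upper bound needs proof. The first of the
two cases below is all that is required for square matrices with $n \leq 4$.

\begin{proof}
From each of the $2^{n-1}$ antipodal pairs of vertices choose one vertex $x$ and
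one index $i$ with $\ip{a_i,x} = \|Ax\|_\infty$, and place $x$ in a set $S_i$.
Then $\sum_i |S_i| = 2^{n-1}$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cells}
2^{n-1}\beta(A) = \sum_{i=1}^m \Big\langle a_i, \sum_{x \in S_i} x \Big\rangle
\leq \sum_{i=1}^m \Big\| \sum_{x \in S_i} x \Big\|_2 .
\end{equation}
Write $u = \sqrt{k+1}$ and $v = \sqrt{k+2}$. The function
$g(t) = \sqrt{t(kt+2)}$ is concave on $[0,\infty)$, being the geometric mean of
two nonnegative affine functions. It has $g(1)=v$ and $g(2)=2u$, and outside
$(1,2)$ it lies below the line through these two values:
\begin{equation}\label{eq:chord}
g(t) \leq L(t) := (2u-v)\,t + 2(v-u)
\qquad \text{for } t \geq 0,\ t \notin (1,2).
\end{equation}

\textbf{The case $n=k+2$.}
Distinct vertices have inner product at most $n-2=k$. So for any set $S$ of $t$
vertices,
\begin{equation}\label{eq:pairs}
\Big\| \sum_{x \in S} x \Big\|_2^2 \leq t(k+2) + t(t-1)k = g(t)^2.
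\end{equation}
No integer lies in $(1,2)$, so \eqref{eq:cells}, \eqref{eq:chord} and
\eqref{eq:pairs} give
$$ \beta(A) \leq \frac{1}{2^{k+1}} \sum_{i=1}^m L(|S_i|)
   = (2u-v) + \frac{m}{2^k}(v-u) = F_k(m). $$

\textbf{The case $n=k+3$.}
Let $S$ consist of $p$ vertices with an even number of minus signs and $q$ with
an odd number, and put $t=p+q$. Distinct vertices of the same parity have inner
product at most $n-4=k-1$. For the $2pq$ ordered pairs of opposite parity, the
bound is larger by $2$. Hence
\begin{equation}\label{eq:parity}
\begin{aligned}
\Big\| \sum_{x \in S} x \Big\|_2^2 &\leq t(k+3) + t(t-1)(k-1) + 4pq \\
&= kt^2 + 4t - (p-q)^2 = 4g(t/2)^2 - (p-q)^2.
\end{aligned}
\end{equation}
We claim that $\|\sum_{x \in S} x\|_2 \leq 2L(t/2)$. For $t \neq 3$ this follows
from \eqref{eq:chord}. For $t=3$ we have $p \neq q$, so the right side of
\eqref{eq:parity} is at most $9k+11$. On the other hand
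$2L(3/2) = 2u+v$, and
$$ (2u+v)^2 = 5k+6+4\sqrt{(k+1)(k+2)} \geq 9k+11 $$
because $16(k+1)(k+2) - (4k+5)^2 = 8k+7 > 0$. This proves the claim, and
\eqref{eq:cells} gives
\[ \beta(A) \leq \frac{1}{2^{k+2}} \sum_{i=1}^m 2L(|S_i|/2)
   = (2u-v) + \frac{m}{2^k}(v-u) = F_k(m). \qedhere \]
\end{proof}

\end{document}
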